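\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\para}[1]{\paragraph{#1.}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\err}{\mathrm{err}}
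\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Routing and Scheduling LLMs when Waiting Causes Retrials:\\ Exact Capacity and the Price of Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Users of an LLM service retry when a response disappoints them. If slow responses disappoint more often, then congestion causes retrials and retrials cause congestion. Existing contextual queueing bandit models omit this loop. We add it by discounting the acceptance probability of a query according to how long it has waited.
For every log-convex discount, we prove that serving the newest query minimizes the expected workload at all times, whatever the contexts are. We give an anytime learning algorithm that is stable at every arrival rate below capacity and has $\tO(d\sqrt t)$ cumulative regret with $d$-dimensional features.
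For the hyperbolic discount $1/(1+\beta w)$ we compute the capacity exactly. If the best acceptance probability is $\mu>\beta$ for all queries, it equals $(\sqrt{\mu(1-\beta)}-\sqrt{\beta(1-\mu)})^2$.
We then determine the price of exploration under this discount. The minimax queue length regret is $t^{-\Theta(1/d)}$, whereas it is $\widetilde\Theta(t^{-1/2})$ without the loop. Moreover, a policy whose cumulative regret is sublinear on every instance cannot achieve any polynomial rate, even with two LLMs. With $\tO(\sqrt t)$ cumulative regret on every instance, the best rate is $\exp(-(\log t)^{1/2+o(1)})$.
\end{abstract}

\section{Introduction}

A service that hosts several large language models (LLMs) must decide which pending query to answer next and which models should answer it. \citet{bae2026learning} proposed to learn both decisions from user retrials. In their framework, contextual queueing bandits with multinomial logit feedback (CQB-MNL), a rejected response leaves the query in the queue. Their motivation is a conflict between exploration and stability: trying an unfamiliar model may cause retrials, and retrials congest the system.

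In CQB-MNL and its logistic counterpart this conflict has turned out to be mild. The algorithm ACQB of \citet{bae2026learning} has $\tO(\sqrt t)$ cumulative regret and $\tO(t^{-1/4})$ queue length regret. For logistic feedback, later work reached the optimal rate $\tO(t^{-1/2})$ at every load below capacity \citep{bae2026rate,bae2026wise}. The reason is that a query is equally easy to satisfy however long it has waited. A backlog created by exploration drains at a constant speed and is soon forgotten.

However, users may also reject a response because it came late. A backlog then makes its own queries harder to clear. Feedback between delay and retries is a recognized cause of lasting outages in distributed systems \citep{bronson2021}, and \citet{bae2026learning} list latency and user patience as open directions. Once the loop is present, even the questions that precede learning need new answers. Which loads can be sustained? Which scheduling rule sustains them? Can a learner sustain the same loads, and how long does it pay for its early mistakes?

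In this paper, we answer these questions. We change CQB-MNL in one place: the acceptance probabilities of a query that has waited $w$ rounds are multiplied by a discount $\phi(w)$. Our structural results hold for all log-convex $\phi$, the condition known as decreasing impatience \citep{prelec2004}. Our quantitative results concern $\phi(w)=1/(1+\beta w)$, the standard hyperbolic model of delay discounting \citep{mazur1987}.

Our contributions are the following.
\begin{itemize}[itemsep=2pt,topsep=2pt]
\item \emph{Scheduling.} Serving the newest query minimizes the expected workload in every round (Theorem~\ref{thm:opt}). Under any hyperbolic discount, first-in-first-out (FIFO) service and the easiest-first oracle of CQB-MNL are unstable at every positive arrival rate (Proposition~\ref{prop:blind}).

\item \emph{Capacity.} We give an exact formula for the capacity under the hyperbolic discount, for any context distribution (Theorem~\ref{thm:cap}). The transition is abrupt. The mean queue length is at most $1/\beta$ up to and including capacity, and it grows linearly in time beyond capacity.

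\item \emph{Learning costs no capacity.} We propose newest-first CQB (NCQB), which needs no knowledge of the discount, the load or the horizon. Its queue length regret vanishes at every load below capacity, for every log-convex discount (Theorem~\ref{thm:ncqb}).

\item \emph{The price of exploration.} Under the hyperbolic discount, the minimax queue length regret is $t^{-\Theta(1/d)}$. Any polynomial rate requires giving up sublinear cumulative regret on overloaded instances. If $\tO(\sqrt t)$ cumulative regret is required on all instances, the best rate is $\exp(-(\log t)^{1/2+o(1)})$ (Theorems~\ref{thm:ncqb}, \ref{thm:trigger} and~\ref{thm:lower}).
\end{itemize}

\section{Problem formulation}\label{sec:model}

There are $N$ LLMs and one queue. Let $\cX_t$ be the set of queries pending at the start of round $t$, with $\cX_1=\emptyset$ and $Q(t)=|\cX_t|$. A query with context $x$ has a feature vector $x_j\in\R^d$ for each LLM $j\in[N]$. In round $t$ the agent selects a pending query $x_t$, if there is one, and an assortment $S_t\in\cC:=\{S\subseteq[N]:|S|=K\}$. After the user reacts, a new query arrives with probability $\lambda\in(0,1)$. We write $A(t)$ for the arrival indicator. Arrivals are independent of the past, and their contexts are i.i.d.\ from an unknown distribution. A query that arrives in round $s$ has \emph{age} $t-s-1$ in round $t$. A retrial does not reset the age.

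For $j\in S$, define the multinomial logit (MNL) probabilities
\[
p_j(x,S,\theta):=\frac{\exp(x_j\tp\theta)}{1+\sum_{i\in S}\exp(x_i\tp\theta)},\qquad
R(x,S,\theta):=\sum_{j\in S}p_j(x,S,\theta).
\]
If $x_t$ has age $w_t$, the user accepts response $j$ with probability $\phi(w_t)\,p_j(x_t,S_t,\theta^*)$, and the query departs. With the remaining probability the user retries and the query stays. The agent observes this outcome but knows neither $\theta^*$ nor $\phi$. The case $\phi\equiv1$ is CQB-MNL. We realize the departure indicator as
\[
D(t)=\ind{U_t\le\phi(w_t)R(x_t,S_t,\theta^*)},
\]
where the $U_t$ are independent and uniform on $[0,1]$. Coupled systems share the arrivals and the $U_t$.

Let $\mu(x):=\max_{S\in\cC}R(x,S,\theta^*)$, and let $\mu_{\min}$ be its essential infimum. As in \citet{bae2026wise}, the \emph{workload} $W(t):=\sum_{x\in\cX_t}1/\mu(x)$ counts the expected attempts that the pending queries would need without discounting. The \emph{capacity} $\lambda^*$ is the supremum of the arrival rates at which some policy, possibly knowing the whole model, has $\sup_t\E Q(t)<\infty$. It is zero if there is no such rate.

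The oracle $\pi^*$ serves the newest pending query with its best assortment. Starred quantities refer to $\pi^*$, and Theorem~\ref{thm:opt} justifies it as the benchmark. The \emph{queue length regret} and the \emph{cumulative regret} are
\[
R_t:=\E[Q(t)-Q^*(t)],\qquad
\Reg_t:=\sum_{s=1}^t\E\big[\phi(w_s)\big(\mu(x_s)-R(x_s,S_s,\theta^*)\big)\big],
\]
where empty rounds contribute zero. The first two assumptions below hold throughout.

\begin{assumption}\label{ass:norm}
All features satisfy $\|x_j\|_2\le1$, and $\|\theta^*\|_2\le1$.
\end{assumption}

\begin{assumption}\label{ass:phi}
The discount $\phi$ is positive and nonincreasing, $\phi(0)=1$, and $\phi(w+1)/\phi(w)$ is nondecreasing in $w$.
\end{assumption}

Assumption~\ref{ass:norm} gives $1/4<R(x,S,\theta^*)\le\bar\mu:=Ke/(1+Ke)$, so $Q(t)\le W(t)\le4Q(t)$. Assumption~\ref{ass:phi} covers all power laws $(1+\beta w)^{-a}$ with $a\ge0$ and all mixtures of exponential discounts. We call $\phi(w)=1/(1+\beta w)$ with $\beta\in(0,1)$ \emph{hyperbolic}. It is the steepest power law that allows stability: if $\sum_w\phi(w)<\infty$, each query stays forever with probability at least $\prod_w(1-\bar\mu\phi(w))>0$. For the hyperbolic discount, define
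\begin{equation}\label{eq:H}
H(z):=\frac{\beta}{z}+\lambda\,\E\left[\frac{1-z}{\mu(x)-z}\right]\in(0,\infty],\qquad 0<z\le\mu_{\min}.
\end{equation}
The next assumption is used only for rates of convergence.

\begin{assumption}\label{ass:slack}
The discount is hyperbolic, and there are $\eps\in(0,1/2]$ and $z\in(0,\mu_{\min}-\eps]$ with $H(z)\le1-\eps$.
\end{assumption}

By Theorem~\ref{thm:cap}, such an $\eps$ exists exactly when $\lambda<\lambda^*$. Finally, let $\sigma_0^2\in(0,1]$ be a lower bound on the \emph{positive} eigenvalues of $\Sigma:=\E[\frac1N\sum_jx_jx_j\tp]$. Such a bound always exists, and $\Sigma$ may be singular.

\section{Optimal scheduling and capacity}

We first treat the case of a known model.

\begin{theorem}\label{thm:opt}
For every policy and every $t$, we have $\E W^*(t)\le\E W(t)$. Hence $\E Q^*(t)\le4\,\E Q(t)$. If $\mu(x)$ is constant, then $\E Q^*(t)\le\E Q(t)$.
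\end{theorem}

The competing policy may know the model and may idle. Thus contexts are needed for routing, but the full capacity is attained by a scheduler that ignores them.

\begin{theorem}\label{thm:cap}
For the hyperbolic discount,
\begin{equation}\label{eq:cap}
\lambda^*=\sup_{0<z<\mu_{\min}}\frac{[1-\beta/z]^+}{\E[(1-z)/(\mu(x)-z)]}.
\end{equation}
If $\mu(x)\equiv\mu>\beta$, this equals $\big(\sqrt{\mu(1-\beta)}-\sqrt{\beta(1-\mu)}\big)^2$. Moreover:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If $\lambda\le\lambda^*$, then $\E Q^*(t)$ increases to $(1-\lambda)(z_0/\beta-1)\le1/\beta$, where $z_0$ is the smallest solution of $H(z)=1$.
\item If $\lambda>\lambda^*$, then every policy has $\liminf_t\E Q(t)/t>0$.
\end{enumerate}
\end{theorem}

The closed form shows that a small sensitivity $\beta$ costs capacity of order $\sqrt\beta$. For $\mu=0.5$ and $\beta=0.01$, the capacity falls from $0.5$ to about $0.40$. A scheduler that ranks queries by context loses all of it.

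\begin{proposition}\label{prop:blind}
Let the discount be hyperbolic. Suppose that a policy always serves a pending query maximizing a fixed function $\psi(x)$, with ties going to the oldest. For every $\lambda>0$ and every routing rule, there is $a>0$ such that $\E Q(t)\ge t^a$ for all large $t$.
\end{proposition}

A constant $\psi$ gives FIFO. The choice $\psi=\mu$ gives the oracle of CQB-MNL, applied unchanged.

\section{Algorithm for contextual queueing bandits with latency-driven retrials}

\begin{algorithm}[t]
\caption{NCQB and NCQB-T}\label{alg:1}
\begin{algorithmic}[1]
\State $A(0)\gets0$, $E(0)\gets0$, $\bar\theta\gets0$, $\widehat\theta\gets0$, $V\gets I$
\For{$t=1,2,\dots$}
  \If{$Q(t)>0$}
    \State $x_t\gets$ the newest pending query
    \State $\cC_t\gets\{S\in\cC: R(x_t,S,\bar\theta)\ge\max_{S'}R(x_t,S',\bar\theta)-t^{-1/8}\}$ \Comment{safe assortments}
    \If{$A(t-1)=1$ \textbf{and} $E(t-1)=1$} \Comment{exploration}
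      \State draw $S_t$ uniformly from $\cC$
    \ElsIf{$A(t-1)=1$} \Comment{any other first attempt}
      \State $S_t\gets\arg\max_{S\in\cC_t}\{R(x_t,S,\widehat\theta)+\alpha_t\max_{j\in S}\|x_{t,j}\|_{V^{-1}}\}$
    \Else \Comment{retrial}
      \State $S_t\gets$ the first assortment used for $x_t$ if it is in $\cC_t$, else $\arg\max_SR(x_t,S,\bar\theta)$
    \EndIf
    \State serve $(x_t,S_t)$ and update $\bar\theta$, $\widehat\theta$ and $V$
  \EndIf
  \State $E(t)\gets\ind{U'_t\le t^{-1/2}}$ for an independent uniform $U'_t$
  \State (NCQB-T only) \textbf{if} $Q(t)>2\sum_{s<t}E(s)$ \textbf{then} $E(t)\gets1$ \Comment{backlog trigger}
\EndFor
\end{algorithmic}
\end{algorithm}

We now turn to learning. Under newest-first scheduling, every query gets its first attempt at age zero. First attempts therefore give undiscounted MNL feedback on i.i.d.\ contexts, whatever the state of the queue. Algorithm~\ref{alg:1} learns from these attempts only, so it never estimates $\phi$.

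The algorithm keeps two maximum likelihood estimators over the unit ball. The estimator $\bar\theta$ uses only the exploration rounds, and it defines a set $\cC_t$ of safe assortments. The estimator $\widehat\theta$ uses all first attempts, and it drives an optimistic choice inside $\cC_t$. The matrix $V$ is the identity plus the sum of $\sum_{j\in S_s}x_{s,j}x_{s,j}\tp$ over past first attempts $s$. We set
\[
\kappa:=e(1+Ke)^2,\qquad \alpha_t:=2+\kappa K\sqrt{d\log(1+t)+2\log(Kt^2)}.
\]
As in ACQB, a flag $E(t)$ marks the next arrival for exploration with a decaying probability. The variant NCQB-T also raises the flag whenever the queue length exceeds twice the number of earlier flags.

We now state the main results on learning. Throughout, $c>0$ denotes a constant depending only on $(K,\lambda,\beta,\eps)$, while $C$ may also depend on $d$ and $\sigma_0$. Both may change from line to line. Neither depends on $N$, and they involve $(\beta,\eps)$ only where Assumption~\ref{ass:slack} is in force. The notation $\tO$ hides logarithms and a polynomial in $K$.

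\begin{theorem}\label{thm:ncqb}
NCQB has the following guarantees.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item For every discount and every arrival rate, $\Reg_t\le\tO(d\sqrt t)+C$.
\item For every discount and every $\lambda<\lambda^*$, we have $\sup_t\E Q(t)<\infty$ and $R_t\to0$.
\item Under Assumption~\ref{ass:slack}, $R_t\le C\exp(-c\sigma_0^2\sqrt{\log t})$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:trigger}
Under Assumption~\ref{ass:slack}, NCQB-T satisfies, for all $t\ge2$,
\[
R_t\le C\,t^{-c\sigma_0^2}\qquad\text{and}\qquad\Reg_t\le\tO(d\sqrt t)+C\log t.
\]
\end{theorem}

The bounds on $R_t$ also hold for $\E[W(t)-W^*(t)]$, which by Theorem~\ref{thm:opt} is the gap to the exact optimum. The next theorem shows that neither rate can be substantially improved.

\begin{theorem}\label{thm:lower}
Let $K=1$, $\lambda=0.6$, and let the discount be hyperbolic with $\beta\le0.01$. Take $N=d$ and a single context whose features are the standard basis vectors $\mathbf e_1,\dots,\mathbf e_d$. Each instance $\theta^*=\mathbf e_i$ satisfies Assumption~\ref{ass:slack} with $\eps=0.05$ and has $\sigma_0^2=1/d$.
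\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item Let $d\ge20/\beta$ and $t\ge(70d)^2$. For every policy, even one that knows $t$, $\lambda$ and $\beta$, some instance $\theta^*=\mathbf e_i$ has
\[
R_t\ge\frac{d}{700}\,t^{-10/(\beta d)}.
\]
\item Let $d=2$. If a policy has $\Reg_t=o(t)$ on the overloaded instance $\theta^*=-\mathbf e_2$, then it has $R_t\ge t^{-o(1)}$ on $\theta^*=\mathbf e_2$. If that cumulative regret is $\tO(\sqrt t)$, then $R_t\ge\exp(-(\log t)^{1/2+o(1)})$.
\end{enumerate}
\end{theorem}

Fix $(K,\lambda,\beta,\eps)$ as in Theorem~\ref{thm:lower}, and consider all instances of dimension $d\ge20/\beta$ with $\sigma_0^2=1/d$. By Theorems~\ref{thm:trigger} and~\ref{thm:lower}(i), the minimax queue length regret decays with an exponent between $c/d$ and $10/(\beta d)$. It also stays above $d/2000$ whenever $(70d)^2\le t\le e^{\beta d/10}$, so recovery from learning takes time exponential in $d$. By Theorems~\ref{thm:ncqb} and~\ref{thm:lower}(ii), the best rate compatible with $\tO(\sqrt t)$ cumulative regret on all instances is $\exp(-(\log t)^{1/2+o(1)})$.

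\para{Comparison with previous works}
The closest works are \citet{bae2026queue}, \citet{bae2026learning} and \citet{bae2026rate,bae2026wise}, all of which take $\phi\equiv1$. The strongest guarantee among them is the anytime $\tO(t^{-1/2})$ bound of \citet{bae2026wise} under the load condition $\lambda\E[1/\mu(x)]<1$. Formula~\eqref{eq:cap} recovers that condition as $\beta\to0$. When $\phi\equiv1$, all nonidling schedulers have the same capacity, the dimension does not affect the exponent of $t$, and exploration can follow a schedule that ignores the backlog. Proposition~\ref{prop:blind} and Theorem~\ref{thm:lower} show that all three properties fail for arbitrarily small $\beta>0$.

\section{Conclusion}

We studied routing and scheduling when waiting makes users more likely to retry. Newest-first scheduling is optimal for workload, and a learner can sustain every load below the oracle's capacity. Under hyperbolic discounting, the capacity has an exact formula, and exploration and stability are in real conflict: the minimax queue length regret is $t^{-\Theta(1/d)}$, and a polynomial rate requires exploration that continues under overload.

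We have not determined the constant in the exponent, its best value for ill-conditioned features, or the optimal rate for discounts milder than hyperbolic. Like CQB-MNL, our model assumes that users never abandon. These are natural directions for further work.

\appendix

\section{Related work}

\para{Queueing bandits}
Queue length regret was introduced by \citet{krishnasamy2016}, and \citet{freund2023} study the backlog accumulated while learning. \citet{stahlbuhk2021} let exploration react to long busy periods, which is a precedent for our backlog trigger. In these works and in the contextual ones cited above, service rates do not depend on waiting times.

\para{Delay-dependent service}
\citet{whitt1990} and \citet{chan2017} analyze FIFO queues in which delay lengthens service. \citet{browne1990} sequence a fixed batch of linearly deteriorating jobs, and our potential borrows the product form of their makespan formula. Newest-first service is known to be optimal for certain deadline objectives \citep{kallmes1989}, and practitioners use it under overload \citep{maurer2015}. \citet{sanabria2026} studies retry feedback caused by degraded answer quality in LLM inference. We are not aware of an earlier version of Theorem~\ref{thm:opt} or Theorem~\ref{thm:cap}.

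\para{Bandit techniques}
Screening actions with an estimator built from forced samples is due to \citet{goldenshluger2013}. Our MNL confidence bound is a variant of the standard one \citep{oh2019}. Exploring on arrivals at rate $t^{-1/2}$ comes from ACQB. The change of measure in Theorem~\ref{thm:lower} is the one used to bound regret tails from below by \citet{fan2021} and \citet{simchi2023}. The new point is that a tail event in the first $\mathcal O(\log t)$ rounds governs the \emph{expected} excess queue length in round $t$.

\section{Regret analysis}

This section explains where the rates come from. Complete proofs are in Appendix~\ref{sec:formal}.

\para{A backlog lasts exponentially long}
Under the hyperbolic discount, only $\mathcal O(\log t)$ of the queries pending now can be expected to depart within $t$ rounds. A backlog of order $\log t$, created at the very start, is therefore still present in round $t$. With $d$ candidate LLMs, the good one goes unnoticed for $n$ rounds with probability $e^{-\mathcal O(n/d)}$. Taking $n$ of order $\log t$ gives $t^{-\mathcal O(1/d)}$. A policy that explores only $\sqrt n$ times in $n$ rounds is misled with probability $e^{-\mathcal O(\sqrt n)}$, which gives the second rate.

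\para{A multiplicative potential}
Each query in the queue multiplies the time needed to clear the older ones. We therefore use a potential that is a product over queries, weighted by their ages. The ages cancel from its drift, whose sign is determined by $H(z)-1$. A wasted round multiplies the expected potential by at most $(1-z)^{-1}$, while $k$ pending queries force it to be at least $(1-z)^{-k}$. Hence the system can afford one exploration round for every two units of backlog, whatever the parameters are. With that much exploration, a backlog of size $k$ comes with order $k$ samples, and the estimate is then wrong with probability exponentially small in $k$.

\section{Formal regret analysis}\label{sec:formal}

The proofs appear in the following order.
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Appendix~\ref{ss:opt}: optimality of newest-first scheduling (Theorem~\ref{thm:opt}).
\item Appendix~\ref{ss:pot}: the multiplicative potential.
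\item Appendix~\ref{ss:cap}: exact capacity (Theorem~\ref{thm:cap}).
\item Appendix~\ref{ss:low}: slow clearing and lower bounds (Proposition~\ref{prop:blind}, Theorem~\ref{thm:lower}).
\item Appendix~\ref{ss:events}: events and coupling.
\item Appendix~\ref{ss:stable}: stability for every discount (Theorem~\ref{thm:ncqb}(ii)).
\item Appendix~\ref{ss:rate}: queue length regret (Theorems~\ref{thm:ncqb}(iii) and~\ref{thm:trigger}).
\item Appendix~\ref{ss:cum}: cumulative regret (Theorems~\ref{thm:ncqb}(i) and~\ref{thm:trigger}).
\end{enumerate}
Let $\cF_t$ contain all randomness up to the service outcome of round $t$, excluding $U'_t$ and the arrival of round $t$. The phrase ``after round $t$'' refers to this moment.

\subsection{Optimality of newest-first scheduling}\label{ss:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Fix $t$. For a list $X$ of queries that arrived before round $s$, let $\Psi_s(X)$ be the expectation of $W(t)$ when $\pi^*$ starts round $s$ from $X$. Let $J_s(X)$ be the same expectation when $X$ is what remains after round $s$. Write $q_i^s$ for the best departure probability of query $i$ in round $s$, which is $\mu_i$ times its discount. Then $\Psi_t(X)=\sum_{i\in X}1/\mu_i$. For $s<t$ we have $\Psi_s(\emptyset)=J_s(\emptyset)$ and
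\begin{align*}
J_s(X)&=(1-\lambda)\Psi_{s+1}(X)+\lambda\,\E\Psi_{s+1}(X+x),\\
\Psi_s(X)&=(1-q_n^s)J_s(X)+q_n^sJ_s(X-n),
\end{align*}
where $x$ is a new arrival and $n$ is the newest query in $X$.

Put $\partial_iF(X):=F(X)-F(X-i)$. Call $F$ \emph{$s$-ordered} if, for every $X$, the numbers $q_i^s\partial_iF(X)$ are nonnegative and nondecreasing as $i$ runs from the oldest query to the newest. We show by backward induction that $\Psi_s$ and $J_s$ are $s$-ordered. The function $\Psi_t$ is $t$-ordered because $q_i^t\partial_i\Psi_t(X)$ is the discount of query $i$.

Suppose that $\Psi_{s+1}$ is $(s+1)$-ordered. By averaging, so is $J_s$. For a query of age $w$ in round $s$, we have $q_i^s/q_i^{s+1}=\phi(w)/\phi(w+1)$. By Assumption~\ref{ass:phi}, this ratio is nondecreasing from oldest to newest. Hence $J_s$ is $s$-ordered.

Now drop the superscript $s$, and let $m$ be the newest query in $X-n$. The recursion gives
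\begin{align}
\partial_i\Psi_s(X)&=(1-q_n)\,\partial_iJ_s(X)+q_n\,\partial_iJ_s(X-n)\qquad(i\ne n),\label{eq:di}\\
\partial_n\Psi_s(X)&=(1-q_n)\,\partial_nJ_s(X)+q_m\,\partial_mJ_s(X-n),\label{eq:dn}
\end{align}
where the last term is zero if $X=\{n\}$. All terms are nonnegative, and \eqref{eq:di} gives the required order within $X-n$. Finally,
\[
q_n\partial_n\Psi_s(X)-q_m\partial_m\Psi_s(X)=(1-q_n)\big(q_n\partial_nJ_s(X)-q_m\partial_mJ_s(X)\big)\ge0.
\]
This completes the induction.

In state $X$, any policy either idles or serves some $i$ with a departure probability $q\le q_i$. The conditional expectation of $\Psi_{s+1}(\cX_{s+1})$ is then
\[
J_s(X)-q\,\partial_iJ_s(X)\ge J_s(X)-q_n\partial_nJ_s(X)=\Psi_s(X),
\]
with $q=0$ for idling. So $\Psi_s(\cX_s)$ is a submartingale, and $\E W(t)\ge\Psi_1(\emptyset)=\E W^*(t)$. The claims about $Q$ follow from $Q\le W\le4Q$, and from $W=Q/\mu$ when $\mu$ is constant.
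\end{proof}

\subsection{The multiplicative potential}\label{ss:pot}

Let the discount be hyperbolic, and fix $z$ with $H(z)\le1$. Then $\beta<z<1$, and $\mu(x)>z$ almost surely. Consider $n$ queries, listed from oldest to newest, with best rates $\mu_1,\dots,\mu_n$ and ages $w_1,\dots,w_n$. Define
\[
P^{(k)}:=\prod_{i\le k}\frac{\mu_i}{\mu_i-z},\qquad P:=P^{(n)},\qquad
\Phi:=1+\sum_{k=1}^n(1+\beta w_k)\big(P^{(k)}-P^{(k-1)}\big).
\]
The empty list has $\Phi=P=1$. For $n\ge1$, using $P^{(1)}-1\ge z\ge\beta$ in the last inequality,
\begin{equation}\label{eq:size}
(1-z)^{-n}\le P\le\Phi\le(1+\beta w_1)P,\qquad \Phi\ge\beta^2(w_1+1).
\end{equation}

A \emph{suffix} consists of the pending queries that arrived in or after some fixed round. The whole queue is a suffix. Under newest-first scheduling, a nonempty suffix always contains the served query. For a given suffix, let $\Phi_t$ and $P_t$ be its values after round $t$, computed with the ages of round $t$.

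\begin{lemma}\label{lem:drift}
Under newest-first scheduling with any routing,
\begin{equation}\label{eq:waste}
\E[\Phi_{t+1}\mid\cF_t]\le\Phi_t/(1-z).
\end{equation}
Suppose also that, given $\cF_t$ and the arrival of round $t$, the ratio $R(x_{t+1},S_{t+1},\theta^*)/\mu(x_{t+1})$ has mean at least $1-\zeta$ whenever a query is served. Then
\begin{equation}\label{eq:drift}
\E[\Phi_{t+1}-\Phi_t\mid\cF_t]\le zP_t\Big(H(z)-1+\frac{\zeta}{1-z}\Big)-\beta+z\,\P(\mathcal I_{t+1}\mid\cF_t),
\end{equation}
where $\mathcal I_{t+1}$ is the event that the suffix is empty at the start of round $t+1$.
\end{lemma}

\begin{proof}
Let $Y:=z/(\mu(x)-z)$ if a query $x$ arrives in round $t$, and $Y:=0$ otherwise. By \eqref{eq:H},
\begin{equation}\label{eq:Y}
\beta+(1-z)\E Y=zH(z)\le z.
\end{equation}
Write $\Phi_{t+1}-\Phi_t=\Delta^+-\Delta^-$. Aging and the arrival contribute $\Delta^+=\beta(P_t-1)+YP_t$, and they turn the product into $P^+=(1+Y)P_t$. By \eqref{eq:Y}, $\E[\Delta^+\mid\cF_t]\le zP_t/(1-z)$. Since $\Delta^-\ge0$ and $P_t\le\Phi_t$, this proves \eqref{eq:waste}.

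Suppose that the newest query of the suffix has best rate $\mu$ and age $w$, and is served at rate $R$. It departs with probability $R/(1+\beta w)$. Its departure removes the last term of $\Phi$, which equals $(1+\beta w)P^+z/\mu$. The age cancels, and the mean of $\Delta^-$ is $zP^+R/\mu$. On $\mathcal I_{t+1}$ we have $\Delta^-=0$ and $P^+=1$. Hence the drift is at most
\[
\beta(P_t-1)+P_t\,\E Y-(1-\zeta)zP_t(1+\E Y)+z\,\P(\mathcal I_{t+1}\mid\cF_t).
\]
Now use \eqref{eq:Y} and its consequence $1+\E Y\le1/(1-z)$.
\end{proof}

\subsection{Exact capacity}\label{ss:cap}

Under $\pi^*$, the fate of a query does not depend on older queries. Let $T\in\{1,2,\dots,\infty\}$ be the number of rounds that a query spends in the queue, and let $Z$ be its number of attempts. Their joint law with the context is the same for all queries, so
\begin{equation}\label{eq:little}
\E Q^*(t)=\lambda\sum_{k=1}^{t-1}\P(T\ge k).
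\end{equation}
For a round $s$, let $s+G$ be the first later round that starts with none of the queries that arrived in rounds $s,s+1,\dots$. If $A(s)=0$, then $G=1$. Otherwise the new query leaves after a copy of $T$ rounds. No newer query is present at that moment, so the situation repeats. Thus $G-1$ is a sum of independent copies of $T$, whose number is geometric with mean $\lambda/(1-\lambda)$. It follows that
\begin{equation}\label{eq:gap}
g:=\E G=1+\frac{\lambda}{1-\lambda}\,\E T.
\end{equation}
Neither identity depends on the form of $\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $\bar\lambda$ be the right side of \eqref{eq:cap}. The ratio there vanishes for $z\le\beta$, and it extends continuously to $z=\mu_{\min}$ by monotone convergence. Hence $\lambda\le\bar\lambda$ if and only if $H(z)\le1$ for some $z\in(0,\mu_{\min}]$.

\emph{Step 1: if $\lambda\le\bar\lambda$, then $\E T<\infty$.} Take $z$ with $H(z)\le1$. Apply \eqref{eq:drift} with $\zeta=0$ to the suffix that begins with a tagged query. The drift is at most $-\beta$ as long as that query remains. After its first attempt, the potential is at most $\mu(x)/(\mu(x)-z)$. Optional stopping gives $\beta\,\E[T-1]\le\E[\mu(x)/(\mu(x)-z)]<\infty$.

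\emph{Step 2: if $T<\infty$ almost surely, then $\lambda\le\bar\lambda$.} Exactly one query is served in each nonempty round, so
\begin{equation}\label{eq:busy}
\P(Q^*(t)>0)=\lambda\sum_{w=0}^{t-2}\P(\text{served at age }w)\longrightarrow\lambda\,\E Z.
\end{equation}
In particular, $\lambda\E Z\le1$. For every $w$, we have
\[
(1+\beta w)\,\P(T=w+1\mid x)=\mu(x)\,\P(\text{served at age }w\mid x).
\]
Summing over $w$ and using $T<\infty$ gives
\begin{equation}\label{eq:comp}
1+\beta\,\E[T-1\mid x]=\mu(x)\,\E[Z\mid x].
\end{equation}
Therefore $\lambda\E T\le1/\beta$, and $g<\infty$ by \eqref{eq:gap}.

After each failed attempt, the query waits a fresh copy of $G$ for its next attempt. Wald's identity gives $\E[T-1\mid x]=g\,\E[Z-1\mid x]$. Put $z_0:=\beta g$. Then \eqref{eq:comp} becomes
\[
(\mu(x)-z_0)\,\E[Z-1\mid x]=1-\mu(x)>0.
\]
So $\mu(x)>z_0$ almost surely, and $\E[Z\mid x]=(1-z_0)/(\mu(x)-z_0)$. Substituting $\E T=1+g(\E Z-1)$ into \eqref{eq:gap} gives $1/g+\lambda\E Z=1$. This says that $H(z_0)=1$, so $\lambda\le\bar\lambda$.

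\emph{Step 3: conclusions.} If $\lambda>\bar\lambda$, then $\P(T=\infty)>0$ by Step 2. So $\E Q^*(t)$ grows linearly by \eqref{eq:little}, and Theorem~\ref{thm:opt} extends this to every policy. If $\lambda\le\bar\lambda$, then $\E Q^*(t)$ increases to $\lambda\E T=(1-\lambda)(g-1)\le1/\beta$. Hence $\lambda^*=\bar\lambda$.

To see that $z_0$ is the smallest root, let $H(z)=1$ and sum \eqref{eq:drift} for the whole queue. This gives $0\le\sum_{s=2}^t(z\,\P(Q^*(s)=0)-\beta)$. By \eqref{eq:busy}, $\P(Q^*(s)=0)\to1/g$. Hence $z\ge\beta g=z_0$.

Finally, let $\mu(x)\equiv\mu>\beta$ and $y:=z/(1-z)$. For $z\in(\beta,\mu)$, the ratio in \eqref{eq:cap} equals
\[
\mu(1-\beta)+\beta(1-\mu)-(1-\beta)(1-\mu)y-\beta\mu/y.
\]
It is largest when $y$ is the geometric mean of $\beta/(1-\beta)$ and $\mu/(1-\mu)$, which gives the closed form.
\end{proof}

\subsection{Slow clearing and lower bounds}\label{ss:low}

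\begin{lemma}\label{lem:slow}
Let the discount be hyperbolic. Under any policy, given the history up to the start of a round $s\le t$, the expected number of queries of $\cX_s$ that depart before round $t$ is at most $(1+\log t)/\beta$.
\end{lemma}

\begin{proof}
In round $s+i$, these queries have age at least $i$, and at most one of them is served. So one of them departs with probability at most $\phi(i)\le1/(\beta(i+1))$. Sum over $0\le i<t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Let $v$ be a median of $\psi(x)$. Call the block of rounds $s,\dots,s+m$ \emph{jammed} if the following three independent events occur:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item a query with $\psi\ge v$ arrives in round $s$;
\item $U_{s+1+w}>\bar\mu\phi(w)$ for all $0\le w<m$;
\item at least $\lambda m/4$ queries with $\psi\le v$ arrive in rounds $s+1,\dots,s+m$.
\end{itemize}
The first query cannot depart during a jammed block, so none of the queries in the third event is served. Hence $Q(s+m+1)\ge\lambda m/4$.

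Since $\bar\mu<1$ and $\sum_{w<m}\phi(w)=\mathcal O(\log m)$, a block is jammed with probability at least $m^{-b}$, for a constant $b$ and all large $m$. Disjoint blocks are independent. With $m=\lfloor t^{1/(b+2)}\rfloor$, some block before round $t$ is therefore jammed with probability $1-o(1)$. Applying Lemma~\ref{lem:slow} after the first such block gives $\E Q(t)\ge(1-o(1))\lambda m/4-\mathcal O(\log t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under $\theta^*=\mathbf e_i$, LLM $i$ has rate $\mu=e/(1+e)$ and the others have rate $1/2$. We have $\Sigma=I/d$ and $H(0.15)<0.067+0.878<0.95$, which verifies Assumption~\ref{ass:slack}.

Let $\P_1$ be the law under one of these instances. Let $\P_0$ be the law under a reference instance in which all rates are at most $1/2$. Let $\KL_n$ be the divergence of $\P_0$ from $\P_1$ on the observations of the first $n$ rounds, with the expectation taken under $\P_0$. We claim that, under $\P_1$,
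\begin{equation}\label{eq:lb}
R_t\ge n\Big(\frac{e^{-2\KL_n}}{160}-\frac{2}{\beta t}\Big)
\qquad\text{whenever}\qquad \frac{40(1+\log t)}{\beta}\le n\le\frac t2.
\end{equation}

Under $\P_0$, we have $Q(n+1)\ge\sum_{s\le n}(A(s)-\ind{U_s\le1/2})$. This sum has mean $n/10$ and variance $0.49n$. Since $n\ge4000$, Chebyshev's inequality shows that $\cE:=\{Q(n+1)\ge n/20\}$ has $\P_0(\cE)\ge1/2$. Lemma~\ref{lem:kl} gives $\P_1(\cE)\ge e^{-2\KL_n}/4$.

Now work under $\P_1$. Call a query \emph{old} if it arrived by round $n$. On $\cE$, Lemma~\ref{lem:slow} shows that at least $n/40$ old queries remain in round $t$ in conditional expectation. So old queries contribute at least $ne^{-2\KL_n}/160$ to $\E Q(t)$.

The other queries form a system that starts empty in round $n+1$, in which serving an old query amounts to idling. By Theorem~\ref{thm:opt}, they contribute at least $\E Q^*(t-n)$. By \eqref{eq:little}, Markov's inequality and $\lambda\E T\le1/\beta$,
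\[
\E Q^*(t)-\E Q^*(t-n)\le\frac{n\lambda\,\E T}{t-n}\le\frac{2n}{\beta t}.
\]
This proves \eqref{eq:lb}. In both parts below we use the chain rule, together with the bound $\kl(\phi r,\phi r')\le\phi\,\kl(r,r')$ for the Bernoulli divergence, which follows from joint convexity.

(i) Take the reference instance $\theta^*=0$ and $n=\lceil d+40(1+\log t)/\beta\rceil$. Then $n\le d(4+2\log t)\le t/2$. Under $\P_0$, some LLM $i$ is used at most $n/d$ times in expectation during the first $n$ rounds. Since $\kl(1/2,\mu)<1/8$, the instance $\mathbf e_i$ has $\KL_n\le n/(8d)$. As $\beta d\ge20$,
\[
\frac{e^{-2\KL_n}}{160}\ge\frac{e^{-0.76}}{160}\,t^{-10/(\beta d)}\ge\frac{t^{-10/(\beta d)}}{350},
\qquad
\frac{2}{\beta t}\le\frac{d}{10t}\le\frac{t^{-1/2}}{700}\le\frac{t^{-10/(\beta d)}}{700}.
\]
Substitute these bounds and $n\ge d$ into \eqref{eq:lb}.

(ii) Take the reference instance $-\mathbf e_2$, the true instance $\mathbf e_2$, and $n=\lceil40(1+\log t)/\beta\rceil$. The instances differ only in LLM 2. Using it at age $w$ adds at most $\phi(w)\kl(1-\mu,\mu)=\phi(w)(2\mu-1)$ to the divergence. It adds $\phi(w)(\mu-1/2)$ to the cumulative regret on the reference instance. Hence $\KL_n\le2\,\Reg_n$, with the regret evaluated on $-\mathbf e_2$. Since $n=\Theta(\log t)$, both claims follow from \eqref{eq:lb}.
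\end{proof}

\subsection{Events and coupling}\label{ss:events}

This subsection applies to both algorithms and every discount. Let $m_t:=\sum_{s\le t}E(s)$ count the flags. Each flag is raised before the arrival of its round. The arrival, random assortment and feedback that follow successive flags are therefore i.i.d.

Let $\err_m$ be the norm of the projection of $\bar\theta-\theta^*$ onto the range of $\Sigma$, where $\bar\theta$ is computed from the first $m$ flags. The estimator used in round $t$ has error $\err_{m_{t-2}}$. Features lie in the range of $\Sigma$ almost surely. Also,
\begin{equation}\label{eq:lip}
|R(x,S,\theta)-R(x,S,\theta')|\le\max_{j\in S}|x_j\tp(\theta-\theta')|,
\end{equation}
because the partial derivatives of $R$ in the utilities are nonnegative and sum to $R(1-R)$. So $\err_m$ bounds the error of every estimated rate. The next lemma is proved in Appendix~\ref{sec:deferred}.

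\begin{lemma}\label{lem:est}
For $a\in(0,1]$, we have $\P(\err_m>a)\le6^d\exp(-\lambda\sigma_0^2a^2m/(256\kappa^2))$. In each round $t$, the inequality $\|\widehat\theta-\theta^*\|_V\le\alpha_t$ holds with probability at least $1-t^{-2}$.
\end{lemma}

For $t\ge6$, the number of random flags in the first $t-2$ rounds has mean at least $\sqrt t$. Lemma~\ref{lem:chernoff} gives
\begin{equation}\label{eq:flags}
\P(m_{t-2}<\sqrt t/2)\le e^{-\sqrt t/8}.
\end{equation}
Call round $t$ \emph{accurate} if $\err_{m_{t-2}}\le t^{-1/8}/4$. By \eqref{eq:flags}, Lemma~\ref{lem:est} and a union bound over $m\in[\sqrt t/2,t]$,
\begin{equation}\label{eq:acc}
\P(\text{round $t$ is not accurate})\le e^{-\sqrt t/8}+t\,6^de^{-c\sigma_0^2t^{1/4}}\le Ct^{-3}.
\end{equation}
In an accurate round, the best assortment is safe, and every safe assortment has rate at least $\mu(x_t)-2t^{-1/8}$.

Call round $s$ a \emph{miss} if $\phi(w_s)R(x_s,S_s,\theta^*)<U_s\le\phi(w_s)\mu(x_s)$. Then
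\begin{equation}\label{eq:miss}
\P(\text{round $s$ is accurate, does not explore, and is a miss})\le2s^{-1/8}.
\end{equation}

\begin{lemma}\label{lem:couple}
We always have $\cX_t^*\subseteq\cX_t$. If there is no miss in rounds $t-\ell+1,\dots,t-1$, then every query in $\cX_t\setminus\cX_t^*$ arrived before round $t-\ell$.
\end{lemma}

\begin{proof}
Both claims follow by induction on the round. Suppose that a query is in both queues and leaves the learner's. It is the newest there, hence also the newest in the oracle's smaller queue. The oracle's rate is at least the learner's, so the query leaves the oracle's queue too.

For the second claim, consider the suffixes that begin with round $t-\ell$. As long as they are equal and nonempty, both systems serve the same query. Without a miss the outcomes agree, so the suffixes remain equal.
\end{proof}

Consequently, $R_t=\E|\cX_t\setminus\cX_t^*|$ and $0\le\E[W(t)-W^*(t)]\le4R_t$.

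\subsection{Stability for every discount}\label{ss:stable}

\begin{proof}[Proof of Theorem~\ref{thm:ncqb}(ii)]
By Theorem~\ref{thm:opt}, there is $\lambda'>\lambda$ at which $\pi^*$ has bounded expected workload. In particular, $\sum_w\phi(w)=\infty$. Put $\zeta:=(1-\bar\mu)(\lambda'-\lambda)/2$. Define a \emph{slow system} that has the learner's arrivals. Its newest query $x$, of age $w$, departs in round $s$ if and only if $U'_{s-1}>\zeta$ and $U_s\le(1-\zeta)\phi(w)\mu(x)$. Its departure probabilities are at least $1-2\zeta$ times the best ones.

\emph{Step 1: the slow system is stable.} Fix $t$, and let $\Psi_s$ and $J_s$ be the functions of Appendix~\ref{ss:opt} for the arrival rate $\lambda'$. Suppose that the slow system holds the list $X$ after round $s-1$, where $s<t$, and let $m$ be its newest query. For a new arrival $x$, equation \eqref{eq:dn} gives
\[
B:=\E\,\partial_x\Psi_s(X+x)\ge(1-\bar\mu)\,\E\,\partial_xJ_s(X+x)+q_m\partial_mJ_s(X).
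\]
Relative to $\pi^*$ at rate $\lambda'$, the slow system has fewer arrivals and fewer departures. The expected value of $J_s$ at its list after round $s$ is at most
\[
J_{s-1}(X)-(\lambda'-\lambda)B+2\zeta\Big((1-\lambda)q_m\partial_mJ_s(X)+\lambda\,\E[\mu(x)\partial_xJ_s(X+x)]\Big).
\]
The last bracket is at most $B/(1-\bar\mu)$, so the whole expression is at most $J_{s-1}(X)$. Iterate this bound, and use $\lambda<\lambda'$ for the arrival of round $t-1$. The expected workload of the slow system in round $t$ is then at most that of $\pi^*$ at rate $\lambda'$.

The identities \eqref{eq:little} and \eqref{eq:gap} also apply to the slow system. So its sojourn time $T^\circ$ has finite mean, and its empty rounds form a renewal process with finite mean gap.

\emph{Step 2: comparison with the learner.} Let $\tau$ be the last round $s$ that is inaccurate or has $\max\{(s-1)^{-1/2},8s^{-1/8}\}>\zeta$. By \eqref{eq:acc}, $\E\tau<\infty$. Call a query \emph{early} if it arrives before round $\tau$. In a round $s>\tau$ with $U'_{s-1}>\zeta$, NCQB does not explore, and its rate is at least $(1-\zeta)\mu(x_s)$. The induction in Lemma~\ref{lem:couple} shows that each of its pending queries is early or is pending in the slow system. This gives $\sup_t\E Q(t)<\infty$.

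Consider a round $s>\tau$ in which the slow system is empty. If an early query remains, the learner serves one, and it departs if $U_s\le\phi(s)/4$. The empty rounds have positive density, and $\phi$ is nonincreasing and not summable. So the sum of $\phi(s)$ over the empty rounds diverges almost surely. By the conditional Borel--Cantelli lemma, infinitely many of them have $U_s\le\phi(s)/4$. Hence all early queries eventually depart. There are at most $\tau$ of them, so their expected number in $\cX_t$ tends to zero by dominated convergence.

For fixed $\ell$, the probability of a miss in the $\ell$ rounds before $t$ tends to zero, by \eqref{eq:acc}, \eqref{eq:miss} and the decay of the exploration probability. Lemma~\ref{lem:couple} gives $\limsup_tR_t\le\lambda\sum_{k>\ell}\P(T^\circ\ge k)$. Let $\ell\to\infty$.
\end{proof}

\subsection{Queue length regret analysis}\label{ss:rate}

Let Assumption~\ref{ass:slack} hold, and use its $z$ in the potential. Then $1-z\ge\eps$, and each factor of $P$ is at most $1/\eps$. By \eqref{eq:size}, a list of at most $n$ queries after round $s$ has
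\begin{equation}\label{eq:upper}
\Phi_s\le s\,\eps^{-n}.
\end{equation}
Put $\xi:=\eps^2/26$ and $t_0:=\lceil\xi^{-8}\rceil$. Let $L$ be the smallest integer such that $\err_m\le\xi$ for all $m\ge L$. Lemma~\ref{lem:est} gives
\begin{equation}\label{eq:L}
\P(L>k)\le Ce^{-c\sigma_0^2k}.
\end{equation}
Call round $s$ \emph{triggered} if the backlog trigger fires in it. This never happens under NCQB. Call round $s$ \emph{regular} if $s\ge t_0$, it is not triggered, and $\err_{m_{s-1}}\le\xi$. Both events belong to $\cF_s$.

After a regular round $s$, a flag is raised with probability at most $\xi$, independently of the arrival. Without a flag, round $s+1$ uses a safe assortment, whose rate is at least $\mu-3\xi\ge(1-12\xi)\mu$. So \eqref{eq:drift} applies with $\zeta=13\xi=\eps^2/2$. For every suffix and every regular round $s$, it gives
\begin{equation}\label{eq:regular}
\E[\Phi_{s+1}-\Phi_s\mid\cF_s]\le-\tfrac12\beta\eps P_s+\ind{\text{the suffix is empty after round }s}.
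\end{equation}
We first show that a query is unlikely to survive a long run of regular rounds.

\begin{lemma}\label{lem:survive}
Let $\gamma:=\beta\eps^3/6$, fix a suffix, and let $s\le s'$. Consider the event that rounds $s,\dots,s'-1$ are regular and some query that is in the suffix after round $s$ remains after round $s'$. Given $\cF_s$, its probability is at most
\[
\Big(\frac{\Phi_s}{\beta^2(s'-s+1)}\Big)^{1+\gamma}.
\]
\end{lemma}

\begin{proof}
Let $r$ be a regular round after which the suffix is nonempty. In the notation of Lemma~\ref{lem:drift},
\[
0\le\Delta^+\le P_r/\eps,\qquad 0\le\Delta^-\le\Phi_r+\Delta^+\le2\Phi_r/\eps,\qquad \E[\Delta^-\mid\cF_r]\le P_r/\eps.
\]
So $u:=(\Phi_{r+1}-\Phi_r)/\Phi_r$ satisfies $\E[u^2\mid\cF_r]\le3\eps^{-2}P_r/\Phi_r$. By \eqref{eq:regular}, $\E[u\mid\cF_r]\le-\frac12\beta\eps P_r/\Phi_r$. Since $u\ge-1$,
\[
(1+u)^{1+\gamma}\le(1+u)(1+\gamma u)=1+(1+\gamma)u+\gamma u^2.
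\]
By the choice of $\gamma$, the right side has conditional mean at most one. Thus $\Phi_r^{1+\gamma}$ is a supermartingale when stopped at the first round that is not regular or leaves the suffix empty. On the event in question it is not stopped before $s'$, and $\Phi_{s'}\ge\beta^2(s'-s+1)$ by \eqref{eq:size}. Apply Markov's inequality.
\end{proof}

The two algorithms differ only in the tail of the peak backlog $M(t):=\max_{s\le t}Q(s)$.

\begin{lemma}\label{lem:peak}
For all integers $t,k\ge1$, we have $\P(M(t)>k)\le2te^{-\beta k/4}+\delta(k)$, where
\[
\delta(k):=Ce^{-c\sigma_0^2k}\ \text{ for NCQB-T},\qquad \delta(k):=Ce^{-c\sigma_0^2\sqrt k}\ \text{ for NCQB}.
\]
\end{lemma}

\begin{proof}
Let $n$ be the largest integer with $\eps^{-(2n+3)}\le e^{\beta k/4}$. Since $\eps\le1/2$, we have $k\ge2n+3$. After enlarging $C$, we may assume that $k$ is large enough for $n\ge\max\{t_0,ck\}$.

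The queue grows by at most one per round. Under NCQB-T, induction therefore gives $Q(s)\le2m_s$ for all $s$. Also, a triggered round $s$ has $m_s<Q(s)/2+1$. Hence at most $M(s)/2+1$ of the first $s$ rounds are triggered.

For NCQB-T, let $\tau$ be the first round with $m_{\tau-1}=n$. For NCQB, let $\tau:=n$. In both cases $\tau\ge t_0$ and $M(\tau)\le2n+2$. The event $\mathcal B:=\{L>m_{\tau-1}\}$ has probability at most $\delta(k)$. This follows from \eqref{eq:L} for NCQB-T, and from \eqref{eq:L} and \eqref{eq:flags} for NCQB.

Suppose that $\tau\le t$, since otherwise $M(t)\le k$. Let $\nu$ be the first round $s\ge\tau$ such that $s=t$, or $\err_{m_{s-1}}>\xi$, or at least $k$ queries remain after round $s$. Every round in $[\tau,\nu)$ is regular or triggered. Let $n_s$ count the triggered rounds in $[\tau,s)$. Apply \eqref{eq:waste} in triggered rounds and \eqref{eq:regular} in regular ones. For the whole queue, the process
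\[
(1-z)^{n_s}\Phi_s-(s-\tau),\qquad \tau\le s\le\nu,
\]
is then a supermartingale. By \eqref{eq:upper},
\[
\E[(1-z)^{n_\nu}\Phi_\nu\mid\cF_\tau]\le\Phi_\tau+t\le2t\,\eps^{-(2n+2)}.
\]
If $M(t)>k$ and $\mathcal B$ fails, then $\nu$ is the first round after which $k$ queries remain. In that case $M(\nu)\le k$, so $n_\nu\le k/2+1$. By \eqref{eq:size},
\[
(1-z)^{n_\nu}\Phi_\nu\ge(1-z)^{1-k/2}\ge\eps\,e^{\beta k/2}.
\]
By Markov's inequality, this has probability at most $2t\,\eps^{-(2n+3)}e^{-\beta k/2}\le2te^{-\beta k/4}$.
\end{proof}

\begin{proof}[Proof of the bounds on $R_t$ in Theorems~\ref{thm:ncqb}(iii) and~\ref{thm:trigger}]
It suffices to consider large $t$. Set
\[
k_1:=\Big\lfloor\frac{\log t}{2\log(1/\eps)}\Big\rfloor,\qquad
k_2:=\Big\lceil\frac{12\log t}{\beta}\Big\rceil,\qquad
t_1:=4k_2^2,\qquad \ell:=\lceil t^{1/16}\rceil.
\]
Let $\cE_g$ be the event that $L\le k_2\le m_{t_1-2}$, that $M(t_1)\le k_1$ and $M(t)\le k_2$, and that all rounds in $(t-\ell,t)$ are accurate. By \eqref{eq:flags}, \eqref{eq:acc}, \eqref{eq:L} and Lemma~\ref{lem:peak},
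\[
\P(\cE_g^c)\le Ct^{-c}+3\delta(k_1).
\]
On $\cE_g$, every round $s\in[t_1,t]$ has $Q(s)\le k_2\le m_{s-1}$ and $L\le m_{s-1}$, so it is regular. By Lemma~\ref{lem:couple}, $\cX_t\ne\cX_t^*$ requires one of the following three events. We bound the probability of each jointly with $\cE_g$.

\emph{(a) A query that arrived before round $t_1$ is in $\cX_t$.} When $M(t_1)\le k_1$, the whole queue has $\Phi_{t_1}\le t_1\sqrt t$ by \eqref{eq:upper}. Lemma~\ref{lem:survive} with $s=t_1$ and $s'=t-1$ bounds the probability by $Ct_1/\sqrt t$.

\emph{(b) A query that arrived in a round $r\in[t_1,t-\ell)$ is in $\cX_t$.} The suffix that begins with round $r$ has $\Phi_{r+1}\le1/\eps$. By Lemma~\ref{lem:survive} and a union bound, the probability is at most $C\sum_{i\ge\ell}i^{-1-\gamma}\le C\ell^{-\gamma}$.

\emph{(c) Some round in $(t-\ell,t)$ is a miss.} On $\cE_g$, these rounds explore only after a random flag. By \eqref{eq:miss}, the probability is at most $\ell((t/2)^{-1/2}+2(t/2)^{-1/8})\le Ct^{-1/16}$.

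Thus $\P(\cX_t\ne\cX_t^*)\le Ct^{-c}+3\delta(k_1)$. Since
\[
|\cX_t\setminus\cX_t^*|\le k_2\ind{\cX_t\ne\cX_t^*}+[M(t)-k_2]^+,
\]
a second use of Lemma~\ref{lem:peak} gives
\[
R_t\le k_2\big(Ct^{-c}+3\delta(k_1)\big)+\sum_{k\ge k_2}\big(2te^{-\beta k/4}+\delta(k)\big).
\]
Here $k_1$ and $k_2$ are both of order $\log t$, and $\sigma_0\le1$. After adjusting $c$ and $C$, the right side is at most $Ct^{-c\sigma_0^2}$ for NCQB-T, and at most $C\exp(-c\sigma_0^2\sqrt{\log t})$ for NCQB.
\end{proof}

\subsection{Cumulative regret analysis}\label{ss:cum}

\begin{proof}[Proof of the bounds on $\Reg_t$ in Theorems~\ref{thm:ncqb}(i) and~\ref{thm:trigger}]
The \emph{gap} of an assortment $S$ for a query $x$ is $\mu(x)-R(x,S,\theta^*)$. Let $\Gamma_i$ be the gap at the first attempt of query $i$.

In an accurate round $s$, a retrial of query $i$ has gap at most $\Gamma_i$. This is clear if the first assortment is reused. Otherwise that assortment is unsafe, so $\Gamma_i>s^{-1/8}/2$, while the greedy assortment has gap at most $s^{-1/8}/2$.

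Next, $\phi(w_s)$ is at most four times the conditional departure probability in round $s$, and each query departs at most once. Let $i(s)$ be the query served in round $s$. By \eqref{eq:acc},
\[
\Reg_t\le C+4\,\E\sum_{s\le t}D(s)\Gamma_{i(s)}\le C+4\,\E\sum_i\Gamma_i,
\]
where the last sum runs over the queries first attempted by round $t$.

Inaccurate rounds and failures of the confidence bound in Lemma~\ref{lem:est} contribute at most $C$ to $\E\sum_i\Gamma_i$. Random flags contribute at most $2\sqrt t$. Under NCQB-T, triggers contribute at most $\E M(t)/2+1$, which is at most $C\log t$ by Lemma~\ref{lem:peak}.

At every remaining first attempt $s$, the best assortment is safe. Optimism and \eqref{eq:lip} bound the gap by $2\alpha_s\max_{j\in S_s}\|x_{s,j}\|_{V^{-1}}$. Apply Lemma~\ref{lem:selfnorm} to the maximizing feature vectors, whose design matrix is dominated by $V$. By the Cauchy--Schwarz inequality, these gaps sum to at most $2\alpha_t\sqrt{2td\log(1+t)}=\tO(d\sqrt t)$.
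\end{proof}

\section{Deferred proofs for Appendix~\ref{ss:events}}\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $p_0:=1-R$. On the unit ball, $p_0p_j\ge1/\kappa$. By the Cauchy--Schwarz inequality, the Hessian of the negative log-likelihood of one observation satisfies
\[
\sum_jp_jx_jx_j\tp-\Big(\sum_jp_jx_j\Big)\Big(\sum_jp_jx_j\Big)\tp\succeq p_0\sum_jp_jx_jx_j\tp\succeq\frac1\kappa\sum_jx_jx_j\tp.
\]
For a set of first attempts, let $y_{ij}$ indicate that response $j$ was accepted in attempt $i$, and let $p_{ij}$ be its true probability. Put
\[
V_0:=\sum_i\sum_{j\in S_i}x_{i,j}x_{i,j}\tp,\qquad b:=\sum_i\sum_{j\in S_i}(y_{ij}-p_{ij})x_{i,j}.
\]
Let $h$ be the error of the constrained maximum likelihood estimator. Its likelihood is at least that of $\theta^*$, so Taylor's theorem gives
\begin{equation}\label{eq:mle}
\|h\|_{V_0}^2\le2\kappa\,b\tp h.
\end{equation}

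For the first claim, use the data from $m$ flags and work in the range of $\Sigma$. Each flag contributes to $\Sigma^{-1/2}V_0\Sigma^{-1/2}/K$ an independent matrix with mean $\lambda I$ and norm at most $\sigma_0^{-2}$. By Lemma~\ref{lem:chernoff}, $V_0\succeq K\lambda m\Sigma/2$ except with probability $de^{-\lambda m\sigma_0^2/8}$. On this event, \eqref{eq:mle} gives
\[
\sigma_0\,\err_m\le\|h\|_\Sigma\le\frac{4\kappa}{K\lambda m}\|\Sigma^{-1/2}b\|_2.
\]
Take a $1/2$-net of the unit sphere with at most $5^d$ points. If $\err_m>a$, then some $v$ in the net satisfies
\[
v\tp\Sigma^{-1/2}b>u:=K\lambda m\sigma_0a/(8\kappa).
\]
The left side is a sum of $m$ independent centered terms, each bounded by $2/\sigma_0$ and of variance at most $K\lambda$. Since $2u/(3\sigma_0)\le K\lambda m$, Bernstein's inequality bounds this probability by $\exp(-u^2/(4K\lambda m))$. A union bound and $5^d+d\le6^d$ prove the claim.

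For the second claim, use all first attempts, so that $V=I+V_0$. Since $\|h\|_2\le2$, inequality \eqref{eq:mle} gives $\|h\|_V^2\le4+2\kappa\|b\|_{V^{-1}}\|h\|_V$. Hence $\|h\|_V\le2+2\kappa\|b\|_{V^{-1}}$. Split $b$ into $K$ sums according to the position of $j$ in $S_i$. The design matrix of each sum is dominated by $V$. Lemma~\ref{lem:selfnorm}, with failure probability $1/(Kt^2)$ for each sum, gives $\|h\|_V\le\alpha_t$.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}[Matrix Chernoff bound; \citealp{tropp2012}]\label{lem:chernoff}
Let $M_1,\dots,M_n$ be independent $d\times d$ matrices with $0\preceq M_i\preceq BI$ and $\sum_i\E M_i\succeq aI$. Then $\P(\lambda_{\min}(\sum_iM_i)\le a/2)\le d\,e^{-a/(8B)}$. The case $d=1$ is the scalar Chernoff bound.
\end{lemma}

\begin{lemma}[Theorem~1 and Lemma~11 of \citealp{abbasi2011}]\label{lem:selfnorm}
Let $v_1,v_2,\dots$ be predictable vectors in the unit ball of $\R^d$, and let $V_n:=I+\sum_{i\le n}v_iv_i\tp$. Then $\sum_{i\le n}\|v_i\|_{V_{i-1}^{-1}}^2\le2d\log(1+n)$. Let $\eta_i$ be martingale differences, each lying in a predictable interval of length one. With probability at least $1-\delta$, for all $n$,
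\[
\Big\|\sum_{i\le n}\eta_iv_i\Big\|_{V_n^{-1}}\le\frac12\sqrt{d\log(1+n)+2\log(1/\delta)}.
\]
\end{lemma}

\begin{lemma}[Change of measure]\label{lem:kl}
If $\P_0(\cE)\ge1/2$, then $\P_1(\cE)\ge\frac14\exp(-2\,\KL(\P_0\|\P_1))$.
\end{lemma}

\begin{proof}
By data processing, $\KL(\P_0\|\P_1)\ge\kl(\P_0(\cE),\P_1(\cE))\ge\frac12\log(1/\P_1(\cE))-\log2$.
\end{proof}

\end{document}
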